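# How Many Point Sources Can Be Identified from Cauchy Data? Near-Optimal Stability for Random Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability estimates for recovering $M$ point sources in the Poisson equation from one pair of Cauchy data deteriorate rapidly with $M$. In this work, we determine the true rate of deterioration for random configurations in dimension $d\ge3$, up to a logarithmic factor in the exponent. The sources are independent, have intensities bounded above and away from zero, and satisfy mild density bounds. We prove that with high probability the inverse problem is globally Lipschitz stable with constant $\exp(CM^{1/(d-1)}\log^2M)$. The estimate holds against every competing configuration of at most $M$ sources of bounded intensity, with no separation or closeness condition. Conversely, no configuration at a fixed distance from the boundary has a constant below $C^{-1}\exp(M^{1/(d-1)}/C)$. Hence the number of random sources that can be identified at noise level $\delta$ is $(\log\delta^{-1})^{d-1}$, up to a power of $\log\log\delta^{-1}$.

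**Key words:** point source identification, Cauchy data, Lipschitz stability, random configuration, resolution limit

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge3$, be a bounded domain with a smooth boundary and unit outward normal $\nu$. Consider the Poisson equation
$$-\Delta u=\sum_{j=1}^Mc_j\delta_{x_j}\quad\text{in }\Omega.\tag{1.1}$$
The inverse problem is to find the number $M$, the locations $x_j$ and the intensities $c_j$ from the Cauchy data $(f,g)=(u|_{\partial\Omega},\partial_\nu u|_{\partial\Omega})$. The available measurements $f^\delta$ and $g^\delta$ differ from $f$ and $g$ by at most $\delta$ in $L^2(\partial\Omega)$. Exact data determine any finite number of sources. This work asks how many are determined by data of accuracy $\delta$.

The problem has been studied extensively for fixed $M$. El Badia and Ha-Duong [7] gave an algebraic reconstruction method, and Vessella [18] proved Lipschitz estimates in three dimensions. El Badia and El Hajj [5, 6] obtained explicit Hölder estimates whose exponent decays with $M$. Ren and Zhong [15] obtained the exponent $1/M$ in heterogeneous media, and inferred that only very few sources can be recovered in practice. Hu, Jin and Zhou [9] proposed a singularity enriched neural network (SENN) and proved an error bound with exponent $1/M$. They assume that planar projections of both the exact and the computed locations are separated, and their experiments go up to dimension ten. More recently, Qiu and Yu [14] proved an optimal transport estimate for positive sources and variable coefficients. Its constant has the form $\exp(CM/s^2)$, where $s$ is the separation of the union of the two supports. Moradifam [13] proved Lipschitz stability for separated configurations using Lagrange polynomials of degree up to $2M-1$.

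To our knowledge, no existing estimate has a constant that is subexponential in $M$. So the known guarantees cover at most $O(\log\delta^{-1})$ sources, whatever the dimension. The usual test functions are polynomials in one complex projection of $x$, and there are only $O(k)$ independent ones of degree at most $k$. In contrast, there are about $k^{d-1}$ independent harmonic polynomials of that degree. The question is whether the nonlinear inverse problem can use all of them.

In this work, we show that it typically can, up to logarithmic factors. First, we prove a global Lipschitz estimate with constant $\exp(CM^{1/(d-1)}\log^2M)$ for random sources satisfying Assumption 2.1. The competitor may be any configuration of at most $M$ sources of bounded intensity. Second, we show that the power $1/(d-1)$ cannot be lowered for any configuration at a fixed distance from $\partial\Omega$, and that some configurations must be excluded. Third, we deduce the number of identifiable sources, and an error bound for SENN in terms of its population loss that needs no separation of the computed sources.

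Now we relate the proof to earlier ideas. The lower bound is a dimension count in the tradition of Mandache [11], Rondi [16] and Koch, Rüland and Salo [10]. The main difficulty is the global upper bound. The true source and its competitor have the same number of parameters, so a direct covering argument gains nothing. Our strategy is a quantitative counterpart of the principle that independence of generic tangent spaces leads to generic identifiability; see Casarotti and Mella [4] and Massarenti and Mella [12]. Those results concern exact decompositions and give no constants. We also use the multivariate Remez inequality [3], the maximal volume principle [8], and a rank bound of the kind used by Tropp [17] for generic sparse signals. The leave-one-out argument in the appendix is familiar from smoothed analysis [2].

The rest of the paper is organized as follows. Section 2 states the results, and Section 3 proves the stability estimate. Section 4 proves the lower bound and the corollaries, and Section 5 concludes. Two technical lemmas are proved in the appendix. The letter $C$ denotes a positive constant that is independent of $M$ and $\delta$ and may change from line to line.

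## 2 Main results

After a translation and a dilation, we may assume that $\overline\Omega\subset\mathbb B:=\{|x|\le\frac14\}$. Fix $0<b\le B$ with $B\ge1$, and set
$$P=[-2B,2B]\times\mathbb B,\qquad P_\Omega=[-2B,2B]\times\Omega.$$
For $p=(c,x)\in P$, let $\phi(p)=c\delta_x$. A configuration $\mathbf p=(p_1,\dots,p_M)$ generates the source $F(\mathbf p)=\sum_j\phi(p_j)$. True sources are written $p_j=(c_j,x_j)$, and **always satisfy $b\le|c_j|\le B$**. Competing sources are written $q_j=(c_j',y_j)$. They may coincide or have zero intensity, so competitors with fewer than $M$ sources are included.

We measure the error and the data discrepancy by
$$d_m(\mathbf p,\mathbf q)=\min_\pi\max_j|p_j-q_{\pi(j)}|,$$
$$\mathcal D(\mathbf p,\mathbf q)=\inf\big\{\|u\|_{L^2(\partial\Omega)}+\|\partial_\nu u\|_{L^2(\partial\Omega)}:\ -\Delta u=F(\mathbf p)-F(\mathbf q)\text{ in }\Omega\big\}.$$
Here $\pi$ ranges over permutations, and $u$ is of class $H^2$ near $\partial\Omega$. The *stability constant* $\mathcal K(\mathbf p)\in[0,\infty]$ is the least number such that
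$$d_m(\mathbf p,\mathbf q)\le\mathcal K(\mathbf p)\,\mathcal D(\mathbf p,\mathbf q)\quad\text{for all }\mathbf q\in P_\Omega^M.$$

**Assumption 2.1.** The sources $p_1,\dots,p_M\in P_\Omega$, $M\ge2$, are independent. For some $\Lambda\ge1$:

(i) each $p_j$ has a density on $\mathbb R^{d+1}$ bounded by $M^\Lambda$;

(ii) the densities of $x_1,\dots,x_M$ sum to at most $\Lambda M$.

This covers i.i.d. sources with a bounded density. It also covers one uniformly placed source in each of $M$ cells of equal volume that partition a fixed subdomain. In both cases the intensities may be confined to prescribed intervals whose length is a negative power of $M$.

**Theorem 2.1.** *Under Assumption 2.1, with probability at least $1-M^{-\Lambda}$,*
$$\mathcal K(\mathbf p)\le\exp\big(CM^{\frac1{d-1}}\log^2M\big),\qquad C=C(\Omega,b,B,\Lambda).$$

The converse is deterministic. Let $\Omega_\gamma=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\gamma\}$, where $\gamma>0$.

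**Theorem 2.2.** *For every configuration $\mathbf p$ located in $\Omega_\gamma$, there is $\mathbf q\in P_\Omega^M$ with at most $M-1$ nonzero intensities such that*
$$\mathcal D(\mathbf p,\mathbf q)\le C\exp\big(-M^{\frac1{d-1}}/C\big),\qquad C=C(\Omega,\gamma,B).$$
*In particular, $\mathcal K(\mathbf p)\ge bC^{-1}\exp(M^{1/(d-1)}/C)$. If the locations are collinear, then $M^{1/(d-1)}$ can be replaced by $M$.*

The last assertion shows that an exceptional set is unavoidable in Theorem 2.1.

We call $\mathbf q$ *consistent* with $(f^\delta,g^\delta)$ if some solution with source $F(\mathbf q)$ has Dirichlet and Neumann traces within $\delta$ of $f^\delta$ and $g^\delta$ in $L^2(\partial\Omega)$.

**Corollary 2.1.** *Let $\ell=\log\delta^{-1}$ be sufficiently large.*

(i) *Let Assumption 2.1 hold and $M\le C^{-1}(\ell/\log^2\ell)^{d-1}$. Then, with probability at least $1-M^{-\Lambda}$, for all data of noise level $\delta$, every consistent $\mathbf q\in P_\Omega^M$ satisfies $d_m(\mathbf p,\mathbf q)\le4\delta^{1/2}$. In particular, $M$ is the least number of sources in a consistent configuration.*

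(ii) *Let $M\ge C\ell^{d-1}$. Then the exact data of any configuration of $M$ sources in $\Omega_\gamma$ are also consistent with a configuration of fewer sources.*

Let $\Phi$ be the fundamental solution of $-\Delta$. The SENN method [9] uses the ansatz $u_{v,\mathbf q}=v+\sum_jc_j'\Phi(\cdot-y_j)$, where $v$ is a neural network. With weights $\sigma_d,\sigma_n>0$, its population loss is
$$L^\delta(v,\mathbf q)=\|\Delta v\|^2_{L^2(\Omega)}+\sigma_d\|u_{v,\mathbf q}-f^\delta\|^2_{L^2(\partial\Omega)}+\sigma_n\|\partial_\nu u_{v,\mathbf q}-g^\delta\|^2_{L^2(\partial\Omega)}.$$

**Corollary 2.2.** *Under Assumption 2.1, with probability at least $1-M^{-\Lambda}$, all $v\in H^2(\Omega)$ and $\mathbf q\in P_\Omega^M$ satisfy*
$$d_m(\mathbf p,\mathbf q)\le\exp\big(CM^{\frac1{d-1}}\log^2M\big)\big(L^\delta(v,\mathbf q)^{1/2}+\delta\big),$$
*where $C$ also depends on $\sigma_d$ and $\sigma_n$.*

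## 3 Stability analysis

Let $\mathcal H$ be the Hilbert space of real, square integrable harmonic functions on the unit ball. We view sources in $\mathbb B$ as elements of the dual space $\mathcal H^*$, whose norm is denoted by $\|\cdot\|$. They act on complex harmonic functions by linearity.

Suppose that $-\Delta u=G+r$ in $\Omega$, where $G$ is a finite sum of point sources and $r\in L^2(\Omega)$. The reciprocity gap identity reads
$$G(h)=\int_{\partial\Omega}(u\,\partial_\nu h-h\,\partial_\nu u)-\int_\Omega rh,\qquad h\in\mathcal H.$$
Interior estimates for $h$ then give
$$\|G\|\le C\big(\|u\|_{L^2(\partial\Omega)}+\|\partial_\nu u\|_{L^2(\partial\Omega)}+\|r\|_{L^2(\Omega)}\big).\tag{3.1}$$
So Theorem 2.1 follows from the next result.

**Theorem 3.1.** *Under Assumption 2.1, with probability at least $1-M^{-\Lambda}$,*
$$d_m(\mathbf p,\mathbf q)\le\exp\big(CM^{\frac1{d-1}}\log^2M\big)\|F(\mathbf p)-F(\mathbf q)\|\quad\text{for all }\mathbf q\in P^M.$$

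Throughout the proof,
$$n=M^{\frac1{d-1}},\qquad\kappa=M^{C_0n},$$
where $C_0=C_0(d,b,B,\Lambda)$ is sufficiently large. Until the last step, constants $C$ do not depend on $C_0$. Thus any factor $CM^C$ or $Ce^{Cn}$ can be absorbed into $\kappa$. We write $O(t)$ for an element of $\mathcal H^*$ of norm at most $Ct$.

### 3.1 Local estimates

Let $J_x^k\subset\mathcal H^*$ be the span of the derivatives of order at most $k$ at $x$. The *tangent space* $T_x=J_x^1$ consists of the functionals
$$[a,\beta]_x:\ h\mapsto ah(x)+\beta\cdot\nabla h(x).$$
Their norm is comparable to $|a|+|\beta|$, uniformly for $x\in\mathbb B$.

A *cluster of radius $r$ at $x$* is either a linear combination of at most four point evaluations or an element of $T_y+T_{y'}$. In both cases all base points must lie in $\mathbb B$, within distance $r$ of $x$.

**Lemma 3.1.** *The following estimates hold uniformly for points in $\mathbb B$.*

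(i) *For $p=(c,x)$ and $q=(c',y)$ in $P$,*
$$\|\phi(p)-\phi(q)\|\le C|p-q|,\qquad\operatorname{dist}(\phi(q),T_x)\le C|x-y|^2.$$
*If $|c|\ge b$, then also $|p-q|\le C\|\phi(p)-\phi(q)\|$.*

(ii) *A cluster $G$ of radius $r$ at $x$ satisfies $\operatorname{dist}(G,J_x^3)\le Cr\|G\|$. If $G$ is a combination of two point evaluations, then $\operatorname{dist}(G,T_x)\le Cr\|G\|$.*

(iii) *If $v=[a,\beta]_x$, $\tilde v=[\tilde a,\tilde\beta]_{\tilde x}$ and $z=x-\tilde x$, then*
$$|z|^3\|v\|+|z|\,|az+2\beta|+|az+\beta-\tilde\beta|\le C\|v-\tilde v\|.$$

The proof is in Appendix A. The error in (ii) is relative to $\|G\|$, however much cancellation occurs within the cluster.

### 3.2 Two properties of random configurations

We call $\mathbf p$ *regular* if
$$\max_j\|G_j\|\le\kappa\Big\|\sum_{j=1}^MG_j\Big\|\tag{3.2}$$
whenever each $G_j$ is a cluster of radius $\kappa^{-1}$ at $x_j$. The locations of a regular configuration are more than $\kappa^{-1}$ apart. Otherwise we could take $G_i=-G_j=\delta_{x_i}$.

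**Lemma 3.2.** *The configuration $\mathbf p$ is regular with probability at least $1-M^{-\Lambda-3}$.*

This lemma, also proved in Appendix A, gives local stability. The next one supplies global information. It shows that differences between true sources and arbitrarily chosen partners cannot be confined to a subspace of low dimension.

**Lemma 3.3.** *With probability at least $1-M^{-\Lambda-3}$, the following holds for every finite-dimensional subspace $W\subset\mathcal H^*$. There are at most $C_1\dim W\log M$ indices $j$ for which some $q\in P\setminus\{p_j\}$ satisfies*
$$\operatorname{dist}\big(\phi(p_j)-\phi(q),W\big)\le\kappa^{-1}|p_j-q|.\tag{3.3}$$
*Here $C_1=C_1(d,b,B,\Lambda)$.*

*Proof.* Choose one of the $2d$ signed coordinate directions, and write $x=(x^1,x')$, where $x^1$ is the component in that direction. For $\omega\in\mathbb R^{d-1}$, let $\zeta(\omega)=(|\omega|,\mathrm i\omega)$. Then $e^{n\zeta(\omega)\cdot x}$ is harmonic.

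*Step 1: a finite family of frequency windows.* Let $|\lambda|\le2B/b$, and let $z\in\mathbb R^d$ satisfy $z^1\le-|z|/\sqrt d$. Put
$$\psi(\omega)=1-\lambda e^{\zeta(\omega)\cdot z},\qquad m=\min\{1,|1-\lambda|+|z|\}.$$
For $|\omega|\ge\frac12$, we have $|\nabla\psi|\le C|z|e^{-|z|/(2\sqrt d)}\le Cm$. We also have
$$\max_{1\le|\omega|\le2}|\psi|\ge m/C.$$
Indeed, this is clear for large $|z|$. Near $(\lambda,z)=(1,0)$, it follows by linearization, because $1$ and the components of $\zeta$ are linearly independent on the annulus. On the remaining compact set of parameters, $\psi$ never vanishes identically.

Fix a small constant $r\le\frac12$ and a finite $r$-net of the annulus. For each $(\lambda,z)$, take a point $\omega_0$ of the net within $r$ of a maximum point of $|\psi|$. Then
$$|\psi(\omega_0)|\ge m/C,\qquad|\psi-\psi(\omega_0)|\le\tfrac1{10}|\psi(\omega_0)|\ \text{ on }\Theta:=\{|\omega-\omega_0|\le r\}.\tag{3.4}$$
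A *window* is a choice of direction and of $\omega_0$. There are at most $C$ windows.

*Step 2: wave packets.* Fix a window, and put $t=|\omega|-|\omega_0|$. Define $\mathcal F:\mathcal H^*\to L^2(\Theta;\mathbb C)$ by
$$\mathcal FG(\omega)=e^{-nt^2/(2r)}\,G\big(e^{n\zeta(\omega)\cdot x}\big).$$
Then $\|\mathcal F\|\le e^{Cn}$, and $\|\mathcal F\delta_x\|\ge e^{-Cn}$ for $x\in\mathbb B$. Completing the square gives
$$e_x:=\frac{\mathcal F\delta_x}{\|\mathcal F\delta_x\|}=e^{\mathrm in\omega\cdot x'}A(\omega,x^1),\qquad A^2=\frac{e^{-n(t-rx^1)^2/r}}{\int_\Theta e^{-n(t-rx^1)^2/r}\,d\omega}.$$
Since $|x^1|\le\frac14$, the denominator is at least $n^{-1/2}/C$. Hence $\int_{-1/4}^{1/4}A^2\,dx^1\le C$ for every $\omega$. Plancherel's theorem in $x'$ now yields, for all $\varphi\in L^2(\Theta;\mathbb C)$,
$$\int_{\mathbb B}|\langle\varphi,e_x\rangle|^2\,dx\le Cn^{1-d}\|\varphi\|^2=CM^{-1}\|\varphi\|^2.$$

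Conditionally on $x_j$, the sum $Z_j=\sum_{i\ne j}|\langle e_{x_i},e_{x_j}\rangle|^2$ has independent terms in $[0,1]$. Its mean is at most $C$ by Assumption 2.1(ii). The inequality $e^s\le1+2s$ on $[0,1]$ gives $\mathbb Ee^{Z_j}\le C$. By Markov's inequality and a union bound, with probability at least $1-M^{-\Lambda-3}$,
$$\max_j\sum_i|\langle e_{x_i},e_{x_j}\rangle|^2\le C\log M\quad\text{for every window}.\tag{3.5}$$

*Step 3: a rank bound.* Suppose that (3.3) holds with $q=(c',y)$. Set $\lambda=c'/c_j$ and $z=n(y-x_j)$, so that $m\ge|p_j-q|/C$. Choose a direction with $z^1\le-|z|/\sqrt d$, and assign to $j$ a window satisfying (3.4). We have
$$\mathcal F(\phi(p_j)-\phi(q))=c_j\psi\,\mathcal F\delta_{x_j}.$$
Divide by $c_j\psi(\omega_0)\|\mathcal F\delta_{x_j}\|$. By (3.3) and (3.4), the distance from $e_{x_j}$ to the complex span of $\mathcal FW$ is at most $\frac1{10}+Ce^{Cn}/\kappa\le\frac12$.

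Let $\Pi$ be the orthogonal projection onto this span, and let $S$ be the set of indices assigned to the window. The Cauchy–Schwarz inequality for Hilbert–Schmidt operators and (3.5) give
$$\tfrac12|S|\le\operatorname{tr}\Big(\Pi\sum_{j\in S}e_{x_j}e_{x_j}^*\Big)\le(\dim W)^{1/2}\big(C|S|\log M\big)^{1/2}.$$
Thus $|S|\le C\dim W\log M$. Summing over the windows completes the proof. $\square$

### 3.3 Three counting estimates

We fix the following scales, without attempting to optimize them:
$$\eta=\kappa^{-150},\qquad\tau=\eta\kappa^{-3},\qquad s_i=\tau^{60^i}\ \ (0\le i\le10),\qquad\rho=s_{10}/\kappa,$$
$$\theta=\big(80+38(d+1)C_1\log M\big)^{-1},\qquad\epsilon_1=\rho^{6d/\theta},\qquad\epsilon_2=\epsilon_1/\kappa,\qquad\epsilon=\eta\epsilon_2\kappa^{-2}.$$
They satisfy
$$\log\epsilon^{-1}\le C\log M\log\kappa=CC_0\,n\log^2M.\tag{3.6}$$

The three proofs below use one principle. Let $\mathcal E$ be a set of configurations, and let $U_1,U_2$ be disjoint index sets. Suppose that any $\mathbf p,\tilde{\mathbf p}\in\mathcal E$ that agree outside $U_1\cup U_2$ satisfy $|p_j-\tilde p_j|\le r_1$ on $U_1$ and $|x_j-\tilde x_j|\le r_2$ on $U_2$. Then Fubini's theorem and Assumption 2.1(i) give
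$$\mathbb P(\mathcal E)\le\big(CM^\Lambda r_1^{d+1}\big)^{|U_1|}\big(CM^\Lambda r_2^d\big)^{|U_2|}.\tag{3.7}$$
We attach a label to every violation of the desired property. We apply (3.7) to the regular configurations that admit a violation with a given label, and then sum over labels. These sets are projections of Borel sets, and so are Lebesgue measurable. To *record a point to accuracy $r$* means to specify its cell in a fixed partition into cells of diameter at most $r$. In a fixed bounded subset of $\mathbb R^m$, this requires at most $Cr^{-m}$ labels.

**Each of the next three propositions holds for all regular $\mathbf p$ outside an event of probability at most $\kappa^{-1}$.**

The first says that sources which are matched coarsely are, with few exceptions, matched very accurately.

**Proposition 3.1.** *Let $\mathbf q\in P^M$ satisfy $\|F(\mathbf p)-F(\mathbf q)\|\le\epsilon$, and let $|p_j-q_j|\le\eta$ for all $j$ outside a set $S_0$. Then*
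$$S_1=\{j\notin S_0:|p_j-q_j|\ge\epsilon_2\}$$
*satisfies $|S_1|\le|S_0|/9$.*

*Proof.* Consider a violation, with $k_i=|S_i|$ and $k_0<9k_1$. Its label records:

- the sets $S_0$ and $S_1$;
- the points $x_j$, $j\in S_0\cup S_1$, to accuracy $(2\kappa)^{-1}$;
- the sources $q_j$, $j\in S_0$, to accuracy $\epsilon$.

Take two violations with the same label whose true configurations agree outside $S_0\cup S_1$. Mark the second with tildes, and put $G_j=\phi(p_j)-\phi(q_j)$. Subtraction gives
$$\sum_{j\in S_0}\big(\phi(p_j)-\phi(\tilde p_j)\big)+\sum_{j\notin S_0}(G_j-\tilde G_j)=O(M\epsilon).$$
Each summand is a cluster of radius $\kappa^{-1}$ at $x_j$, so by (3.2) it is $O(M\kappa\epsilon)$. In particular, $|p_j-\tilde p_j|\le\kappa^2\epsilon$ on $S_0$.

For $j\in S_1$, we have $\|G_j\|\ge\epsilon_2/C$, and hence $\|G_j-\tilde G_j\|\le\eta\|G_j\|$. By Lemma 3.1(ii), there are $0\ne v\in T_{x_j}$ and $\tilde v\in T_{\tilde x_j}$ with $\|v-\tilde v\|\le C\eta\|v\|$. Lemma 3.1(iii) gives $|x_j-\tilde x_j|\le C\eta^{1/3}$.

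For given $k_0$ and $k_1$, the total probability is therefore at most
$$(CM\kappa^d)^{k_0+k_1}\epsilon^{-(d+1)k_0}\big(CM^\Lambda(\kappa^2\epsilon)^{d+1}\big)^{k_0}\big(CM^\Lambda\eta^{d/3}\big)^{k_1}\le\kappa^{4d(k_0+k_1)}\eta^{dk_1/3}\le\kappa^{-10dk_1}.$$
Summing over $0\le k_0\le M$ and $k_1\ge1$ proves the claim. $\square$

The second is an uncertainty principle. It is essential that its constant is less than $2$.

**Proposition 3.2.** *Let $G=\sum_{l=1}^k\xi_l\delta_{y_l}$, with $0\le k\le M$, $|\xi_l|\le1$ and $y_l\in\mathbb B$. If $v_j\in T_{x_j}$ and $\|G-\sum_jv_j\|\le s_{10}$, then*
$$\#\{j:\|v_j\|\ge\tau\}\le\tfrac95k.$$

*Proof.* Consider a violation, and write $v_j=[a_j,\beta_j]_{x_j}$. By (3.2), $|a_j|\le\kappa^2$.

The ten intervals $(s_{i+1},s_i)$ are disjoint. So one of them contains $|\beta_j|$ for at most a tenth of the indices with $\|v_j\|\ge\tau$. Call this interval $(s,t)$, so that $s=t^{60}$ and $t\le\tau$. Let
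$$U=\{j:\|v_j\|\ge\tau,\ |\beta_j|\notin(s,t)\},\qquad N=|U|.$$
Then $N>\frac85k$. Since $d\ge3$, it follows that $(d+1)k\le\frac56dN$. The label records:

- the index $i$, the number $k$ and the set $U$;
- for each $j\in U$, whether $|\beta_j|\ge t$ or $|\beta_j|\le s$;
- the points $x_j$, $j\in U$, to accuracy $t^3$;
- all pairs $(\xi_l,y_l)$ to accuracy $s$.

Take two violations with the same label whose true configurations agree outside $U$. Then $\sum_j(v_j-\tilde v_j)=O(Ms)$, and (3.2) gives $v_j-\tilde v_j=O(M\kappa s)$. For $j\in U$ and $z=x_j-\tilde x_j$, Lemma 3.1(iii) implies
$$|z|\,|a_jz+2\beta_j|+|a_jz+\beta_j-\tilde\beta_j|\le s/t.$$
If $|\beta_j|\ge t$, then $|a_jz|\le\kappa^2t^3\le t$, and the first term gives $|z|\le s/t^2$. Otherwise $|\beta_j|,|\tilde\beta_j|\le s$ and $|a_j|\ge\tau/C-s\ge t^2$, so the second term gives $|z|\le s/t^4$.

For given $i$, $k$ and $N$, the total probability is at most
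$$(CMt^{-3d})^N\big(Cs^{-(d+1)}\big)^k\big(CM^\Lambda(s/t^4)^d\big)^N\le t^{-8dN}s^{dN/6}=t^{2dN}.$$
Summing over $i$, $k$ and $N\ge1$ proves the claim. $\square$

The third says that a successful competitor must lie, apart from a few directions, close to the tangent spaces of the true sources. Write $T_S=\sum_{j\in S}T_{x_j}$.

**Proposition 3.3.** *Let $S$ be a nonempty index set, and let $q_j\in P$, $j\in S$, satisfy*
$$\Big\|\sum_{j\in S}\big(\phi(p_j)-\phi(q_j)\big)\Big\|\le\epsilon_1.\tag{3.8}$$
*Suppose that $I\subset S$ and*
$$\operatorname{dist}\Big(\sum_{i\in I}a_i\delta_{y_i},T_S\Big)\ge\rho\max_{i\in I}|a_i|\quad\text{for all }(a_i)\in\mathbb R^I.\tag{3.9}$$
*Then $|I|\le\theta|S|$.*

*Proof.* Consider a violation, with $k=|S|$ and $|I|>\theta k$. Its label records:

- the sets $S$ and $I$;
- the points $x_j$, $j\in S$, to accuracy $\rho^2$;
- the points $y_j$, $j\in S$, and the intensities $c_j'$, $j\in S\setminus I$, to accuracy $\epsilon_1$.

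The intensities on $I$ are not recorded. Take two violations with the same label, and set
$$E=\max_{j\in S}|p_j-\tilde p_j|,\qquad a=\max_{i\in I}|c_i'-\tilde c_i'|.$$
Then
$$\sum_{j\in S}\big(\phi(p_j)-\phi(\tilde p_j)\big)=\sum_{i\in I}(c_i'-\tilde c_i')\delta_{y_i}+O(M\epsilon_1).$$
By (3.2) and Lemma 3.1(i), $E\le CM\kappa(a+\epsilon_1)$. The left side lies within $CM\rho^2E$ of $T_S$, again by Lemma 3.1(i). So (3.9) gives $\rho a\le CM(\rho^2E+\epsilon_1)$. Together these bounds yield
$$E\le CM^2\kappa(\rho E+\epsilon_1/\rho),\qquad\text{and hence}\qquad E\le\epsilon_1\rho^{-2}.$$
For given $k$, the total probability is at most
$$(CM\rho^{-2d})^k\,\epsilon_1^{-(d+1)k+\theta k}\,\big(CM^\Lambda(\epsilon_1\rho^{-2})^{d+1}\big)^k\le\rho^{-5dk}\epsilon_1^{\theta k}=\rho^{dk}.$$
Summing over $k\ge1$ proves the claim. $\square$

### 3.4 Proof of Theorem 3.1

The conclusions of Lemmas 3.2 and 3.3 and of Propositions 3.1–3.3 hold simultaneously with probability at least
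$$1-2M^{-\Lambda-3}-3\kappa^{-1}\ge1-M^{-\Lambda}.$$
Fix such a configuration $\mathbf p$. The rest of the argument is deterministic.

Let $\|F(\mathbf p)-F(\mathbf q)\|\le\epsilon$, and define the set of unmatched sources
$$S_0=\{j:|p_j-q_l|>\eta\text{ for every }l\}.$$
No $q_l$ lies within $\eta$ of two true sources. We can therefore reorder $\mathbf q$ so that $|p_j-q_j|\le\eta$ for $j\notin S_0$. We claim that $S_0$ is empty. Suppose that it is not.

*Step 1: discard the accurately matched sources.* Take $S_1$ from Proposition 3.1, and let $S=S_0\cup S_1$ and $k=|S|$. Then $|S_0|\ge\frac9{10}k$. Moreover, (3.8) holds, because $\epsilon+CM\epsilon_2\le\epsilon_1$.

*Step 2: expand the competing sources.* Let $Q$ be the orthogonal projection onto $T_S^\perp$. For $I\subset S$, let $V(I)$ be the volume of the parallelepiped spanned by the vectors $Q\delta_{y_i}$, $i\in I$, with $V(\emptyset)=1$. Choose $I$ to maximize $V(I)\rho^{-|I|}$.

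Comparison with the sets $I\setminus\{i\}$ shows that each $Q\delta_{y_i}$, $i\in I$, is at distance at least $\rho$ from the span of the others. This gives (3.9), and so Proposition 3.3 implies
$$w:=|I|\le\theta k.$$
For $l\in S\setminus I$, comparison with $I\cup\{l\}$ shows that $Q\delta_{y_l}$ is within $\rho$ of the span of the $Q\delta_{y_i}$. Exchanging $i$ for $l$ shows that the coefficients $\alpha_{li}$ of its projection onto that span satisfy $|\alpha_{li}|\le1$. Thus for every $l\in S$ there are $v_{lj}\in T_{x_j}$ with
$$\Big\|\delta_{y_l}-\sum_{i\in I}\alpha_{li}\delta_{y_i}-\sum_{j\in S}v_{lj}\Big\|\le\rho.\tag{3.10}$$
For $l\in I$, we take $\alpha_{ll}=1$ and all other terms zero.

*Step 3: outside a small set, each expansion involves at most one true source.* Let $N_l=\{j\in S:\|v_{lj}\|\ge\kappa\tau\}$. We first show that
$$\Big|\bigcup_{l\in L}N_l\Big|\le\tfrac95(w+|L|)\quad\text{for every }L\subset S.\tag{3.11}$$
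Choose $\xi_l$, $l\in L$, independently and uniformly in $[-M^{-1},M^{-1}]$. For $j$ in the union, pick $l$ with $j\in N_l$ and condition on the other coefficients. This shows that $\|\sum_{l\in L}\xi_lv_{lj}\|<\tau$ has probability at most $M/\kappa$. Since $M^2<\kappa$, some choice makes all these norms at least $\tau$. The corresponding combination of the relations (3.10) involves at most $|I\cup L|$ point masses, with coefficients bounded by $1$ and error at most $\rho$. Proposition 3.2 now gives (3.11).

Start from $L=\emptyset$, and add an index $l$ to $L$ whenever $N_l$ contributes at least two new elements to $U=\bigcup_{l\in L}N_l$. When the process stops,
$$2|L|\le|U|\le\tfrac95(w+|L|).$$
Therefore $|L|\le9w$, and
$$|U|\le18w,\qquad|N_l\setminus U|\le1\quad\text{for all }l\in S.\tag{3.12}$$

*Step 4: pair the true and competing sources.* Put $r_j=\phi(p_j)-\sum_{l\in S}c_l'v_{lj}\in T_{x_j}$. By (3.8) and (3.10),
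$$\Big\|\sum_{i\in I}\Big(\sum_{l\in S}c_l'\alpha_{li}\Big)\delta_{y_i}-\sum_{j\in S}r_j\Big\|\le\epsilon_1+2BM\rho.$$
Divide by $2BM$ and apply Proposition 3.2. It follows that $\|r_j\|<2BM\tau$ for all but at most $2w$ indices. Remove these indices and the set $U$ from $S$, and call the remainder $S'$. Then $|S'|\ge k-20w$.

Every $j\in S'$ belongs to some $N_l$. Otherwise $\phi(p_j)=O(M\kappa\tau)$, contrary to $|c_j|\ge b$. By (3.12), there are at most $k$ pairs $(j,l)$ with $j\in S'\cap N_l$. Hence at least
$$2|S'|-k\ge k-40w$$
indices $j\in S'$ belong to exactly one $N_l$. For such a pair $(j,l)$,
$$\phi(p_j)=c_l'v_{lj}+O(M\kappa\tau).$$

Now define
$$W=T_U+\operatorname{span}\{\delta_{y_i}:i\in I\},\qquad\dim W\le19(d+1)w.$$
Since $N_l\setminus U=\{j\}$, relation (3.10) shows that $\phi(q_l)-c_l'v_{lj}$ lies within $CM\kappa\tau$ of $W$. Consequently,
$$\operatorname{dist}\big(\phi(p_j)-\phi(q_l),W\big)\le\kappa^2\tau=\eta/\kappa.$$

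*Step 5: conclusion.* At least $\frac9{10}k-40w$ of these indices $j$ lie in $S_0$. For them $|p_j-q_l|>\eta$, so (3.3) holds. Lemma 3.3 and the definition of $\theta$ give
$$\tfrac9{10}k\le\big(40+19(d+1)C_1\log M\big)w\le\tfrac12k.$$
This contradiction shows that $S_0=\emptyset$.

Every $\phi(p_j)-\phi(q_j)$ is thus a cluster of radius $\eta$ at $x_j$. By (3.2) and Lemma 3.1(i),
$$d_m(\mathbf p,\mathbf q)\le C\kappa\|F(\mathbf p)-F(\mathbf q)\|.$$
If instead $\|F(\mathbf p)-F(\mathbf q)\|>\epsilon$, the boundedness of $P$ gives the same estimate with constant $C/\epsilon$. The theorem follows from (3.6). $\square$

## 4 Instability, consequences and discussions

Let $\mathcal P_k$ be the space of real harmonic polynomials of degree at most $k$. Its dimension is at most $C(k+1)^{d-1}$.

*Proof of Theorem 2.2.* For bounded $M$, it suffices to delete one source and enlarge $C$. So let $M$ be large.

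Cover $\Omega_\gamma$ by at most $C$ balls centered in $\Omega_\gamma$, whose radius is a small multiple of $\gamma$. On each ball, consider the functions $x\mapsto\Phi(y-x)$ and $x\mapsto\nabla\Phi(y-x)$. Their Taylor polynomials of degree $k$ are harmonic, and approximate them with error at most $C2^{-k}$, uniformly in $y\in\partial\Omega$.

One ball contains $M'\ge M/C$ of the sources. Let $k$ be the largest integer with $\dim\mathcal P_k<M'$, so that $k\ge M^{1/(d-1)}/C$. There is a nonzero vector $(a_j)$, supported on these sources, such that $\sum_ja_j\delta_{x_j}$ annihilates $\mathcal P_k$. Scale it so that $|a_j|\le|c_j|$ for all $j$ and $a_j=c_j$ for some $j$.

Set $q_j=(c_j-a_j,x_j)$. Then $\mathbf q\in P_\Omega^M$ has a vanishing intensity, so $d_m(\mathbf p,\mathbf q)\ge b$. Taking $u=\sum_ja_j\Phi(\cdot-x_j)$ gives $\mathcal D(\mathbf p,\mathbf q)\le CM2^{-k}$, which proves the first assertion.

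On a line, the restrictions of $\mathcal P_k$ span a space of dimension at most $k+1$. For collinear sources we can therefore take $k=M'-2$. $\square$

*Proof of Corollary 2.1.* A consistent $\mathbf q$ satisfies $\mathcal D(\mathbf p,\mathbf q)\le4\delta$. Under the condition in (i), Theorem 2.1 gives $\mathcal K(\mathbf p)\le e^{\ell/2}$, and so $d_m(\mathbf p,\mathbf q)\le4\delta^{1/2}$. Once $4\delta^{1/2}<b$, no intensity of $\mathbf q$ can vanish. Under the condition in (ii), Theorem 2.2 provides a configuration with fewer sources and $\mathcal D(\mathbf p,\mathbf q)<\delta$. $\square$

*Proof of Corollary 2.2.* Let $u$ be the true solution, and apply (3.1) to $u-u_{v,\mathbf q}$ with $r=\Delta v$. This gives
$$\|F(\mathbf p)-F(\mathbf q)\|\le C\big(L^\delta(v,\mathbf q)^{1/2}+\delta\big).$$
Theorem 3.1 completes the proof. $\square$

Theorem 3.1 does not refer to the boundary, so it also applies to partial Cauchy data under an a priori bound. Let both configurations lie in the interior of a fixed compact set $K\subset\Omega$, with $\Omega\setminus K$ connected. Let $\Gamma\subset\partial\Omega$ be a nonempty open patch. Suppose that the difference $u$ of the two solutions satisfies
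$$\|u\|_{L^2(\Omega\setminus K)}\le E,\qquad\|u\|_{H^{1/2}(\Gamma)}+\|\partial_\nu u\|_{H^{-1/2}(\Gamma)}\le\delta\le E.$$
Fix a cutoff $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K$. Interior Hölder stability for the Cauchy problem [1] bounds the $L^2$ norm of $u$ on $\operatorname{supp}\nabla\chi$ by $C\delta^\alpha E^{1-\alpha}$, where $\alpha\in(0,1)$ depends only on the geometry. Since $(F(\mathbf p)-F(\mathbf q))(h)=-\int_\Omega u\,\Delta(\chi h)$, we obtain, on the event of Theorem 3.1,
$$d_m(\mathbf p,\mathbf q)\le\exp\big(CM^{\frac1{d-1}}\log^2M\big)\,\delta^\alpha E^{1-\alpha}.$$

## 5 Conclusions

For random point sources satisfying Assumption 2.1 and lying at a fixed distance from the boundary, the global stability constant is $\exp(M^{1/(d-1)+o(1)})$ with high probability. One Cauchy pair of accuracy $\delta$ therefore determines $(\log\delta^{-1})^{d-1-o(1)}$ such sources, and cannot determine more than $C(\log\delta^{-1})^{d-1}$. In three dimensions this is essentially the square of the number allowed by bounds exponential in $M$.

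Several questions remain open. First, the upper and lower bounds differ by a factor $\log^2M$ in the exponent, and the constants in the proof are far too large for numerical use. Second, we do not know whether the same rate holds for all configurations separated at the scale $M^{-1/d}$, or for operators with variable coefficients. Last, the results show that any configuration of at most $M$ sources that fits the data well enough is accurate, but they do not provide an efficient algorithm for finding one.

## Appendix A. Technical estimates

*Proof of Lemma 3.1.* (i) The first two bounds follow from Taylor's formula and interior estimates. For the reverse bound, test with $1$ and with the components of $\cdot-y$. This controls $c-c'$ and $c(x-y)$.

(ii) We may assume that $r$ is small, since otherwise the claim holds with a large $C$. Let $L=2$ for two point evaluations and $L=4$ otherwise. Let $\zeta$ have orthonormal real and imaginary parts, and put $t=\zeta\cdot(\cdot-x)$. Every polynomial in $t$ is harmonic.

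The functional $G$ annihilates all multiples of a monic polynomial $\pi(t)$ of degree $L$ with roots in $|t|\le r$. Its roots are the projections of the base points, doubled in the case of tangent spaces. The remainder of $t^l$ modulo $\pi$ is
$$\frac1{2\pi\mathrm i}\oint_{|s|=2r}\frac{\pi(s)-\pi(t)}{s-t}\,\frac{s^l}{\pi(s)}\,ds.$$
Its coefficient of $t^i$, $i<L$, is at most $C(2r)^{l-i}$ in modulus. Hence, uniformly in $\zeta$,
$$|G(t^l)|\le C(2r)^{l-L+1}\|G\|,\qquad l\ge L.\tag{A.1}$$

The complex homogeneous harmonic polynomials of degree $l$ form an irreducible representation of $O(d)$, of dimension $n_l\le C^l$. It contains $Y_l(y)=(y^1+\mathrm iy^2)^l$, whose norm in $L^2(S^{d-1})$ is at least $C^{-l}$. By Schur's lemma, every $h_l$ in this space satisfies
$$h_l=\frac{n_l}{\|Y_l\|^2}\int_{O(d)}\langle h_l,Y_l\circ R\rangle\,Y_l\circ R\,dR,$$
with norms and inner products taken in $L^2(S^{d-1})$.

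Expand $h\in\mathcal H$ as $\sum_lh_l(\cdot-x)$. Interior estimates give $\|h_l\|_{L^2(S^{d-1})}\le C^{l+1}\|h\|_{\mathcal H}$. Together with (A.1), this yields
$$\sum_{l\ge L}|G(h_l(\cdot-x))|\le\sum_{l\ge L}C^l(2r)^{l-L+1}\|G\|\,\|h\|_{\mathcal H}\le Cr\|G\|\,\|h\|_{\mathcal H}.$$
The terms with $l<L$ define an element of $J_x^{L-1}$, which proves (ii).

(iii) Testing with the components of $\cdot-\tilde x$ bounds $az+\beta-\tilde\beta$. Next choose $\zeta$ as above so that the plane of its real and imaginary parts contains $z$ and $\beta$. Then $|\zeta\cdot y|=|y|$ for all $y$ in that plane.

Put $t_0=\zeta\cdot z$ and $\beta_0=\zeta\cdot\beta$. Testing with the square and the cube of $\zeta\cdot(\cdot-\tilde x)$ bounds the moduli of
$$m_2=at_0^2+2\beta_0t_0,\qquad m_3=at_0^3+3\beta_0t_0^2$$
by $C\|v-\tilde v\|$. We have $|m_2|=|z|\,|az+2\beta|$. Finally, the identities
$$\beta_0t_0^2=m_3-t_0m_2,\qquad at_0^3=3t_0m_2-2m_3$$
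bound $|z|^3(|a|+|\beta|)$. $\square$

*Proof of Lemma 3.2.* Let $m_0=\dim\mathcal P_3$. Choose an integer $m\le Cn$ with $N:=m^{d-1}>m_0M$, and put $k=4dm$. We give $\mathcal P_k$ the norm of $\mathcal H$. The *jet* of a function at a point will mean its derivatives of order at most three.

*Step 1: interpolation on a reference grid.* Let $z_1,\dots,z_N\in\mathbb B$ be the points $(0,z')$ with $z'\in(4dm)^{-1}\{1,\dots,m\}^{d-1}$. Products of univariate Hermite polynomials give polynomials $\chi_i(x')$, of degree less than $4m$ in each variable, with the jet of $1$ at $z_i'$ and zero jet at the other nodes. Their coefficients are bounded by $(Cm)^{Cm}$.

Given $h_0\in\mathcal P_3$ of unit norm, put $f_0=\chi_ih_0(0,\cdot)$ and $f_1=\chi_i\partial_1h_0(0,\cdot)$. The harmonic polynomial with these Cauchy data on $\{x^1=0\}$ is the finite sum
$$h=\sum_{l\ge0}(-1)^l\Big(\frac{(x^1)^{2l}}{(2l)!}\Delta_{x'}^lf_0+\frac{(x^1)^{2l+1}}{(2l+1)!}\Delta_{x'}^lf_1\Big).$$
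It lies in $\mathcal P_k$, and $\|h\|_{\mathcal H}\le k^{Ck}\le M^{Cn}$. It has the jet of $h_0$ at $z_i$ and zero jet at the other nodes.

*Step 2: leave one source out.* Fix $j$ and condition on the other sources. Let $\mathcal V\subset\mathcal P_k$ consist of the polynomials with zero jet at every $x_i$, $i\ne j$. Its codimension is less than $N$.

Let $A(x):\mathcal V\to\mathcal P_3$ map $h$ to the cubic Taylor polynomial of $h(x+\cdot)$ at the origin. Define
$$s(x)=\min\{\|A(x)^*\lambda\|:\lambda\in\mathcal P_3^*,\ \|\lambda\|=1\}.$$
At each $z_i$ choose a minimizing $\lambda_i$. Let $v_i\in J^3_{z_i}$ be its composition with the Taylor map at $z_i$.

Some combination $\sum_i\xi_iv_i$ with $\max_i|\xi_i|=1$ vanishes on the orthogonal complement of $\mathcal V$ in $\mathcal P_k$. Its norm on $\mathcal P_k$ is at most $N\max_is(z_i)$. By Step 1, that norm is at least $M^{-Cn}$. Thus $\max_{\mathbb B}s\ge M^{-Cn}$.

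*Step 3: pass to a random point.* The polynomial $D(x)=\det(A(x)A(x)^*)$ has degree at most $2m_0k\le Cn$. Since $\|A(x)\|\le C$, it satisfies $s^{2m_0}\le D\le Cs^2$ on $\mathbb B$.

The Remez inequality of Brudnyi and Ganzburg [3] states that a real polynomial $D$ of degree at most $l$ satisfies
$$\max_{\mathbb B}|D|\le\big(4d|\mathbb B|/|E|\big)^l\sup_E|D|$$
for every $E\subset\mathbb B$ of positive measure. Hence $s\ge M^{-Cn}$, with a larger $C$, outside a set of measure at most $\Lambda^{-1}M^{-\Lambda-5}$.

The density of $x_j$ is at most $\Lambda M$. A union bound over $j$ shows that, with probability at least $1-M^{-\Lambda-3}$,
$$\max_j\|v_j\|\le M^{Cn}\Big\|\sum_jv_j\Big\|\quad\text{for all }v_j\in J^3_{x_j}.\tag{A.2}$$
Here we used that the sum and $v_j$ have the same restriction to $\mathcal V$.

*Step 4: pass to clusters.* Let $G_j$ be clusters of radius $\kappa^{-1}$ at $x_j$, and put $a=\max_j\|G_j\|$. By Lemma 3.1(ii) and (A.2),
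$$a\le M^{Cn}\Big(\Big\|\sum_jG_j\Big\|+CMa/\kappa\Big)+Ca/\kappa.$$
For large $C_0$, the terms containing $a$ on the right can be absorbed, and (3.2) follows. $\square$
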